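\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FCFS}{\mathrm{FCFS}}

\title{Sharp Rates and Load Thresholds for Work-Conserving Disciplines\\
in Completion Time Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ratio $R_n$ between the total completion times of the worst
work-conserving schedule and the optimal schedule, for $n$ jobs arriving over
time at a fixed set of $m$ uniform machines. For independent inputs with
integrable dominating distributions and load below one, we give moment
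conditions under which $R_n\to1$ almost surely at a prescribed polynomial rate,
up to $O(1/n)$. For i.i.d.\ inputs the conditions are also necessary, except
possibly at $m-1$ values of the load. For i.i.d.\ inputs with finite means and
non-constant workloads, we also show that $R_n\to1$ almost surely exactly when
the load is at most one in the non-preemptive model, and exactly when it is
below one in the preemptive model.
\end{abstract}

\section{Introduction}

Total completion time is a classical objective of scheduling theory. Job $j$
has a release date $r_j$ and a workload $p_j$, and a schedule that finishes it
at time $C_j$ pays $\sum_j C_j$. On one machine with equal release dates, it is
optimal to sort the jobs by workload~\cite{smith}. With general release dates
the non-preemptive problem is NP-hard~\cite{lrb}.

Large random instances are easier. Gazmuri~\cite{gazmuri} gave asymptotically
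optimal algorithms for an underloaded and for an overloaded single machine.
Chou et al.~\cite{chou} and Jaillet and Wagner~\cite{jw} proved that several
specific online rules are asymptotically optimal. In a stable system one may
hope that no particular rule is needed, and that it suffices to avoid
unnecessary idling. This raises the question of \emph{when all work-conserving
disciplines approach the optimum, and how fast}. Informally, our answer is:
\begin{quote}
\emph{Below critical load, a law of large numbers is enough for convergence.
The rate is set by how often long jobs block enough machines to overload the
others.}
\end{quote}

\paragraph{Related Work}
Chen and Shen~\cite{cs} proved asymptotic optimality of all non-delay
algorithms for bounded i.i.d.\ workloads and adequate capacity. The closest
work is that of Li~\cite[Theorem~1]{li}, which states almost sure asymptotic
optimality of all work-conserving disciplines on identical or uniform
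machines, with or without preemption. It assumes stability, independence,
finite $(2+\epsilon)$-th moments of the workloads, and interarrival times with
a common mean and finite second moments. It gives neither a rate nor a converse.

It is known that spare servers weaken the moment conditions for finite
stationary delay in the $GI/GI/m$ queue under first come first serve (FCFS).
This was developed by Scheller-Wolf and Sigman~\cite{ss} and by Scheller-Wolf
and Vesilo~\cite{sv}. For non-integer offered load, Foss and
Korshunov~\cite{fk} established a principle of several big jumps, with a moment
criterion in terms of a minimum of independent residual service times. Boxma
et al.~\cite{bdz} treated two heterogeneous servers, and Li et al.~\cite{split}
recently designed policies with good response time tails. We take the idea of
several simultaneous long jobs, and the form of our moment condition, from the
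FCFS literature. What we add is a bound that covers all work-conserving
schedules at once, including offline preemptive ones on machines of different
speeds, and a matching comparison with the offline optimum.

\subsection{Main contributions}

The machines have fixed speeds $s_1\ge\dots\ge s_m>0$. Put
$S_h=\sum_{i>h}s_i$ and $S=S_0$, and let $\Delta_j=r_j-r_{j-1}$. Define
\[
R_n=\sup_{\pi}\frac{\sum_{j\le n}C_j^\pi}{\OPT_n},
\]
where $\pi$ ranges over the work-conserving schedules of the first $n$ jobs and
$\OPT_n$ is the offline optimum. Both are taken in the same model, either
$Qm|r_j|\sum C_j$ or $Qm|r_j,pmtn|\sum C_j$. A statement that names no model
holds in both.

\paragraph{Sharp convergence rate.}
For a load $\rho\in(0,1)$, let
\[
k=\min\{h: S_h\le\rho S\}\in\{1,\dots,m\}.
\]
This is the least number of machines whose loss can remove all spare capacity.
On identical machines, $k=\lceil m(1-\rho)\rceil$.

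\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:ind} hold with $\rho<1$, and let $0<\gamma\le1$. For
independent copies $\hat p_1,\dots,\hat p_k$ of $\hat p$, consider the condition
\begin{equation}\label{eq:mom}
\E\big[\min\{\hat p_1,\dots,\hat p_k\}^{k+\gamma}\big]<\infty .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:mom} holds, then almost surely
\[
R_n-1=\begin{cases}O(1/n),&\gamma=1,\\
o\big(n^{-2\gamma/(1+\gamma)}\big),&\gamma<1.\end{cases}
\]
\item[(ii)] If the input is i.i.d., $S_k<\rho S$, and \eqref{eq:mom} fails, then
$\limsup_n n^{2\gamma/(1+\gamma)}(R_n-1)=\infty$ almost surely.
\item[(iii)] If the input is i.i.d., $p$ is not constant, and $\P(\Delta<x)>0$
for all $x>0$, then $\liminf_n n(R_n-1)>0$ almost surely.
\end{enumerate}
The lower bounds in (ii) and (iii) already hold for FCFS.
\end{theorem}

\begin{assumption}\label{as:ind}
All the variables $p_j,\Delta_j$ are independent. The $p_j$ are stochastically
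dominated by an integrable variable $\hat p$, and the $\Delta_j$ by an
integrable variable $\hat\Delta$. There are constants $\mu_p,\mu_r>0$ and
$\kappa\ge0$ such that every finite interval $I$ of indices satisfies
\[
\sum_{j\in I}\E p_j\le\mu_p|I|+\kappa,\qquad
\sum_{j\in I}\E\Delta_j\ge\mu_r|I|-\kappa .
\]
The load is $\rho=\mu_p/(S\mu_r)$.
\end{assumption}

An \emph{i.i.d.\ input} is the special case in which the $p_j$ are copies of
$p=\hat p$, the $\Delta_j$ are copies of $\Delta=\hat\Delta$, and
$\mu_p,\mu_r$ are their means.

A minimum is at most the geometric mean, so $\E\hat p^{1+\gamma/k}<\infty$
implies \eqref{eq:mom}. In particular, at load below one the moment assumptions
of~\cite{li} give $R_n=1+O(1/n)$, and much less may suffice. On ten identical
machines at load $3/4$, a finite moment of order $4/3$ gives the same rate. The
restriction $S_k<\rho S$ in (ii) excludes only the loads
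$S_1/S,\dots,S_{m-1}/S$.

\paragraph{Exact range of asymptotic optimality.}
Convergence without a rate is a property of the individual input sequence.

\begin{theorem}\label{thm:path}
Let Assumption~\ref{as:path} hold.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $R_n\to1$.
\item[(ii)] If $\rho=1$ and
$\lim_{\eta\downarrow0}\limsup_n\frac1n|\{j\le n:p_j<\eta\}|=0$, then
$R_n\to1$ in the non-preemptive model.
\end{enumerate}
\end{theorem}

\begin{assumption}\label{as:path}
The input sequence and the number $\rho>0$ satisfy $r_n=\Theta(n)$ and
\[
\sigma_n:=\max_{1\le i\le j\le n}\Big(\sum_{l=i}^jp_l-\rho S(r_j-r_i)\Big)=o(n).
\]
\end{assumption}

This covers stationary ergodic inputs with finite positive means, so neither
independence nor higher moments are needed. The two load thresholds in
Theorem~\ref{thm:path} are exact.

\begin{theorem}\label{thm:load}
For every i.i.d.\ input with finite means and non-constant $p$, the entries of
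Table~\ref{tab} hold almost surely. The upper limit $2$ is attained by longest
remaining processing time first (LRPT), and the lower bound for $\rho>1$
already holds for FCFS.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Model & $\rho<1$ & $\rho=1$ & $\rho>1$\\ \hline
Non-preemptive & $R_n\to1$ & $R_n\to1$ & $\liminf R_n>1$\\ \hline
Preemptive & $R_n\to1$ & $\limsup R_n=2$ & $\liminf R_n>1$\\ \hline
\end{tabular}
\caption{I.i.d.\ inputs with finite means and non-constant workloads.}
\label{tab}
\end{table}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:det} gives
deterministic bounds and proves Theorem~\ref{thm:path}.
Sections~\ref{sec:rate} and~\ref{sec:crit} prove Theorems~\ref{thm:rate}
and~\ref{thm:load}. Section~\ref{sec:gen} treats weights and multitask jobs,
and Section~\ref{sec:con} concludes.

\section{Model and Definitions}\label{sec:model}

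Workloads are positive and $0=r_0\le r_1\le\cdots$. Job $j$ is \emph{alive}
during $[r_j,C_j)$, and $N(t)$ is the number of jobs alive at time $t$. A
preemptive schedule gives each alive job $j$ a measurable share
$x_{ij}(t)\ge0$ of machine $i$, with $\sum_ix_{ij}\le1$ and $\sum_jx_{ij}\le1$.
The job is then processed at speed $\sum_is_ix_{ij}(t)$. In a non-preemptive
schedule, each job holds one whole machine from its start to its completion.

\begin{definition}[Work-conserving schedule]
A schedule is work-conserving if $\sum_{i,j}x_{ij}(t)=\min\{m,N(t)\}$ for all
$t$. A time is \emph{full} if all machines are completely in use. Times before
$r_1$, including negative times, are not full.
\end{definition}

Fast machines need not be preferred to slow ones. Every work-conserving
schedule has the following two properties.
\begin{itemize}
\item[(W1)] At a full time the total speed is $S$, and the jobs outside any set
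of at most $h$ jobs receive total speed at least $S_h$.
\item[(W2)] At any other time at most $m-1$ jobs are alive, and each receives
speed at least $s_m$.
\end{itemize}
The total flow time is $F_\pi=\sum_{j\le n}(C_j-r_j)=\int N(t)\,dt$. Since
$\OPT_n\ge\sum_{j\le n}r_j$,
\begin{equation}\label{eq:ratio}
0\le R_n-1\le\frac{\sup_\pi F_\pi}{\sum_{j\le n}r_j}.
\end{equation}
The denominator is $\Theta(n^2)$ when $r_n=\Theta(n)$. The letters $c$ and $K$
denote positive constants that may change from line to line.

\subsection{Remark on the assumptions}\label{sec:remark}

Independent nonnegative variables dominated by one integrable variable satisfy
the strong law $\sum_{j\le n}(X_j-\E X_j)=o(n)$, by the usual truncation at
level $j$ and Kolmogorov's criterion. The centered sums over subintervals of
$[1,n]$ are then uniformly $o(n)$. So Assumption~\ref{as:ind} almost surely
implies Assumption~\ref{as:path} with the same $\rho$, and also
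$r_{2n}-r_n\ge\mu_rn-o(n)$. In the same way, Birkhoff's theorem gives
Assumption~\ref{as:path} for stationary ergodic inputs with finite positive
means, with $\rho=\E p_1/(S\,\E\Delta_1)$. It also gives the condition on small
jobs in Theorem~\ref{thm:path}(ii).

The moment bounds in~\cite{li} are used there uniformly in $j$. By Markov's
inequality they provide dominating variables with $\E\hat p^2<\infty$ and
$\E\hat\Delta<\infty$.

We read the stability hypothesis of~\cite{li} as $\rho<1$. Section~2.1 of that
paper offers a substitute hypothesis that admits $\rho=1$. By
Theorem~\ref{thm:load}, the preemptive assertion is false under that
substitute, even for the $M/M/1$ queue. Bounded remaining work is not enough
either. On one unit-speed machine with $r_j=j$, $p_1=2$ and $p_j=1$ for $j>1$,
LRPT finishes every job at time $n+2$. The argument in~\cite{li} bounds $N(t)$
by the remaining work divided by the smallest workload, which fails when many
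jobs are partly processed. We use no result of that paper.

\section{Deterministic bounds on flow time}\label{sec:det}

Throughout this section, fix an infinite input sequence and a work-conserving
schedule of its first $n$ jobs.

\subsection{Remaining work and maximum flow time}

The quantity $\sigma_n$ is the burstiness parameter of Cruz~\cite{cruz}. The
first lemma adapts his busy period argument to several machines.

\begin{lemma}\label{lem:work}
If $\rho\le1$, the remaining work never exceeds $m\sigma_n$, and all jobs finish
by time $r_n+m\sigma_n/s_m$. If $\rho<1$, then for all $j\le n$,
\[
C_j-r_j\le\frac{2\sigma_n}{(1-\rho)s_m}.
\]
\end{lemma}

\begin{proof}
Note that $p_j\le\sigma_n$ for $j\le n$. Fix $t$, and let $u$ be the supremum of
the non-full times in $(-\infty,t]$. The jobs with $r_i<u<C_i$ are all alive at
some common non-full time, so there are at most $m-1$ of them. For $t'\ge u$,
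the work available during $[u,t']$ is therefore at most
\[
m\sigma_n+\rho S(t'-u).
\]
The work done during $[u,t]$ is $S(t-u)$, which proves the first claim. The
second follows because the total speed is at least $s_m$ while any job is alive.

Now take $t=r_j$ and $t'=C_j$. By (W2), the non-full times in $[u,C_j]$ have
measure at most $p_j/s_m$. Hence
$S(C_j-u-\sigma_n/s_m)\le m\sigma_n+\rho S(C_j-u)$. Rearranging and using
$S\ge ms_m$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
In (i), Lemma~\ref{lem:work} gives $\sup_\pi F_\pi=O(n\sigma_n)=o(n^2)$. In
(ii), at most $m$ alive jobs have been started, so for every $\eta>0$,
\[
N(t)\le m+m\sigma_n/\eta+|\{j\le n:p_j<\eta\}|.
\]
Thus $N(t)=o(n)$ uniformly in $t$ and $\pi$. All jobs finish by time $O(n)$, so
again $\sup_\pi F_\pi=o(n^2)$. Now apply \eqref{eq:ratio}.
\end{proof}

\subsection{Number of jobs alive}

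In Lemma~\ref{lem:work}, one long job enlarges the bound for all jobs. For the
sharp rate we need a local bound that ignores any $k-1$ long jobs.

Let $\rho=\mu_p/(S\mu_r)<1$. Since $S_{k-1}>\mu_p/\mu_r$, we can fix
$a\in(0,\mu_r)$, $b>\mu_p$ and $\theta\in(0,1)$ with
$\delta:=\theta aS_{k-1}-b>0$. Take $0<\varepsilon\le\delta/(2m)$ and put
\[
\Lambda=\frac1\varepsilon+\frac1{a(1-\theta)s_m}.
\]
For $j\ge1$ define
\begin{align*}
A_j&=\max\{1\le\ell\le j:\ r_j-r_{j-\ell}<a\ell\},\\
B_j&=\max\Big\{1\le\ell\le j:\
 \sum_{i=j-\ell+1}^j\min\{p_i,\varepsilon\ell\}>b\ell\Big\},\\
D_j&=\text{the $k$-th largest $p_i$ among the indices $i\le j$ with }
 j-i\le\Lambda p_i .
\end{align*}
Each is set to zero when it does not exist. None depends on the schedule.

\begin{lemma}\label{lem:queue}
For every $j\ge1$, including $j>n$, and every $t\in[r_j,r_{j+1})$,
\[
N(t)\le m+\max\{2b/\delta,\ A_j,\ B_j,\ D_j/\varepsilon\}.
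\]
\end{lemma}

\begin{proof}
We may assume $r_j<r_{j+1}$. Let $u$ be the least real number $u\le r_j$ such
that the full times in $[u,r_j]$ have measure at least $\theta(r_j-u)$. The set
of such numbers is closed, bounded below and contains $r_j$, so $u$ exists. By
minimality, for every $u'<u$ the non-full times in $[u',u]$ have measure greater
than $(1-\theta)(u-u')$.

Call a scheduled job \emph{old} if $r_i<u<C_i$. There are non-full times
arbitrarily close to $u$, so at most $m-1$ jobs are old. By (W2), each old job
satisfies
\begin{equation}\label{eq:age}
p_i\ge(1-\theta)s_m(u-r_i).
\end{equation}
Call a job of the infinite sequence \emph{new} if $r_i\in[u,r_j]$. The new jobs
are $j-\ell+1,\dots,j$ for some $1\le\ell\le j$, and $N(t)\le m+\ell-1$. It
suffices to assume $\ell-1>\max\{2b/\delta,A_j,B_j\}$ and to prove
$D_j\ge\varepsilon(\ell-1)$.

Put $x=(r_j-u)/a$. Since $\ell-1>A_j$, we have
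$x\ge(r_j-r_{j-\ell+1})/a\ge\ell-1$. Call a job \emph{big} if it is new with
$p_i>\varepsilon\ell$, or old with $p_i>\varepsilon x$.

Suppose that fewer than $k$ jobs are big. By (W1), the other old and new jobs
receive at least $\theta axS_{k-1}=(b+\delta)x$ units of work during $[u,r_j]$.
Since $\ell>B_j$, their total workload is at most
\[
b\ell+m\varepsilon x\le bx+b+\delta x/2 .
\]
This forces $x\le2b/\delta$, a contradiction.

So at least $k$ jobs are big, and each has $p_i>\varepsilon(\ell-1)$. A big new
job has $j-i<\ell\le\Lambda p_i$. A big old job has $j-i\ge\ell>A_j$, so by
\eqref{eq:age},
\[
j-i\le\frac{r_j-r_i}{a}=x+\frac{u-r_i}{a}\le\Lambda p_i .
\]
Hence $D_j\ge\varepsilon(\ell-1)$.
\end{proof}

\section{Convergence rate in stochastic completion time minimization}
\label{sec:rate}

Write $G(x)=\P(\hat p>x)$. The minimum in \eqref{eq:mom} has tail $G^k$. So for
any fixed $L>0$, condition \eqref{eq:mom} is equivalent to
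\begin{equation}\label{eq:dyadic}
\sum_{i\ge0}2^{i(k+\gamma)}G(L2^i)^k<\infty .
\end{equation}

\subsection{Upper bound}

In this subsection we assume the hypotheses of Theorem~\ref{thm:rate}(i).

\begin{lemma}\label{lem:AB}
If $\varepsilon$ is small enough, then
$\sum_{j\le n}(A_j+B_j)\Delta_{j+1}=O(n)$ almost surely.
\end{lemma}

\begin{proof}
For $\ell\le j$, let $E_{j,\ell}$ be the event that $\ell$ satisfies the
inequality in the definition of $A_j$ or that of $B_j$. We first show that,
uniformly in $j$,
\begin{equation}\label{eq:six}
\P(E_{j,\ell})\le K\ell^{-6}.
\end{equation}
Choose $y$ with $\E(\hat\Delta-y)^+\le(\mu_r-a)/2$. Hoeffding's inequality for
the variables $\min\{\Delta_i,y\}$ gives
$\P(r_j-r_{j-\ell}<a\ell)\le Ke^{-c\ell}$.

For the workloads we use the following consequence of Bennett's
inequality~\cite{bennett}. A sum of independent variables in $[0,w]$ with total
variance at most $V$ exceeds its mean by $z>0$ with probability at most
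$(eV/(zw))^{z/w}$. By \eqref{eq:dyadic}, $G(x)=O(x^{-1-\gamma/k})$, so
$\E\hat p^{1+\beta}<\infty$ for $\beta=\gamma/(2k)$. For the variables
$\min\{p_i,\varepsilon\ell\}$ we may take
\[
w=\varepsilon\ell,\qquad
V=\ell(\varepsilon\ell)^{1-\beta}\,\E\hat p^{1+\beta},\qquad
z=(b-\mu_p)\ell/2 .
\]
For large $\ell$ their sum has mean at most $b\ell-z$. It therefore exceeds
$b\ell$ with probability at most $(K\ell^{-\beta})^{(b-\mu_p)/(2\varepsilon)}$.
Fixing $\varepsilon\le\beta(b-\mu_p)/12$ proves \eqref{eq:six}.

For fixed $\ell$, put $Z_{j,\ell}=\one_{E_{j,\ell}}\Delta_{j+1}$. Its two factors
are independent, so $\P(Z_{j,\ell}>x)\le K\ell^{-6}\P(\hat\Delta>x)$ for
$x\ge0$. Within one residue class of $j$ modulo $\ell+1$, these variables are
independent. They can thus be coupled below i.i.d.\ variables $Y_1,Y_2,\dots$
of mean at most $K\ell^{-6}$. The maximal ergodic inequality gives
\[
\P\Big(\sup_h\frac{Y_1+\dots+Y_h}{h}>\ell^{-3}\Big)
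\le\ell^3\,\E Y_1\le K\ell^{-3}.
\]
This is summable over the $\ell+1$ classes and over $\ell$. By the
Borel--Cantelli lemma, there is almost surely a finite $\ell_0$ such that
$\sum_{j=\ell}^nZ_{j,\ell}\le n\ell^{-3}$ for all $\ell>\ell_0$ and all $n$.
Since $A_j+B_j\le2\ell_0+2\sum_{\ell_0<\ell\le j}\ell\,\one_{E_{j,\ell}}$,
\[
\sum_{j\le n}(A_j+B_j)\Delta_{j+1}
\le2\ell_0r_{n+1}+2n\sum_{\ell\ge1}\ell^{-2}=O(n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:D}
Almost surely, $\sum_{j\le n}D_j\Delta_{j+1}$ is $O(n)$ if $\gamma=1$, and
$o(n^{2/(1+\gamma)})$ if $\gamma<1$.
\end{lemma}

\begin{proof}
By quantile coupling, assume $p_j\le\hat p_j$ and $\Delta_j\le\hat\Delta_j$,
where $(\hat p_j)_{j\in\mathbb Z}$ and $(\hat\Delta_j)_{j\in\mathbb Z}$ are
independent i.i.d.\ sequences of copies of $\hat p$ and $\hat\Delta$. Let
$\hat D_j$ be the supremum of those $x\ge0$ for which at least $k$ integers
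$i\le j$ satisfy
\[
\hat p_i\ge x\quad\text{and}\quad j-i\le(\Lambda+1)\hat p_i ,
\]
and zero if there is no such $x$. Then $D_j\le\hat D_j$, and
$(\hat D_j,\hat\Delta_{j+1})_j$ is stationary and ergodic.

The probability that at least $k$ of a family of independent events occur is at
most the $k$-th power of the sum of their probabilities. So for $i\ge0$,
\[
\P(\hat D_0>2^i)\le\big(\E[1+(\Lambda+1)\hat p;\ \hat p>2^i]\big)^k
\le K\Big(\sum_{h\ge i}2^hG(2^h)\Big)^k .
\]
Put $w_h=2^{h(1+\gamma/k)}G(2^h)$. Minkowski's inequality and
\eqref{eq:dyadic} give
\[
\sum_{i\ge0}2^{i\gamma}\P(\hat D_0>2^i)
\le K\sum_{i\ge0}\Big(\sum_{d\ge0}2^{-d\gamma/k}w_{i+d}\Big)^k
\le K\sum_{h\ge0}w_h^k<\infty .
\]
Thus $\E\hat D_0^\gamma<\infty$. By independence and Birkhoff's theorem,
\begin{equation}\label{eq:birk}
\sum_{j\le n}\hat D_j^\gamma\hat\Delta_{j+1}=O(n).
\end{equation}
This settles $\gamma=1$.

For $\gamma<1$, let $M_n=\max_{j\le n}D_j$, attained at $j$. We have
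$M_n\le\max_{i\le n}p_i=o(n)$. If $M_n>0$, the $k$ jobs that witness $D_j=M_n$
also witness $\hat D_{j'}\ge M_n$ for all $j\le j'\le j+M_n$, because
$j'-i\le\Lambda p_i+M_n\le(\Lambda+1)\hat p_i$. So for fixed $y>0$ and large $n$,
\[
M_n^{1+\gamma}\le y^{1+\gamma}
+\sum_{j'\le2n}\hat D_{j'}^\gamma\one\{\hat D_{j'}>y\}.
\]
Divide by $n$, apply Birkhoff's theorem, and let $y\to\infty$ along the
integers. This gives $M_n=o(n^{1/(1+\gamma)})$. By \eqref{eq:birk},
\[
\sum_{j\le n}D_j\Delta_{j+1}\le M_n^{1-\gamma}\,O(n)
=o(n^{2/(1+\gamma)}).\qedhere
\]
\end{proof}

\subsection{Lower bound}

In this subsection the input is i.i.d.\ and $p$ is not constant. Choose
$0<x_0\le x_1<x_2\le x_3$ and $q>0$ such that $p$ lies in each of $[x_0,x_1]$
and $[x_2,x_3]$ with probability at least $q$. Call jobs in these two ranges
\emph{short} and \emph{long}.

FCFS starts the jobs non-preemptively in index order, each as early as
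possible, on the free machine of least index. The machine of job $j$ is thus
determined by $r_1,\dots,r_j$ and $p_1,\dots,p_{j-1}$. Let $\FCFS_n$ be its
total completion time on the first $n$ jobs, and let $Q_n$ be the number of
these jobs that start after $r_n$. We first show that a long queue is costly,
at any load.

\begin{lemma}\label{lem:swap}
There is $c>0$ such that almost surely, for all large $n$ with
$Q_n\ge n^{1/3}$, we have $\FCFS_n-\OPT_n\ge cQ_n^2$.
\end{lemma}

\begin{proof}
Fix a machine $h$. Conditionally on the release dates, the variables
\[
\one\{j\text{ is assigned to }h\}\,
\big(\one\{j\text{ is long}\}-\P(j\text{ is long})\big)
\]
are martingale differences bounded by one. The same holds for short jobs. By
Azuma's inequality, the sum over an index interval $I$ is below $-q|I|/(2m)$
with probability at most $e^{-c|I|}$. A union bound and the Borel--Cantelli
lemma give the following for all large $n$. If $I\subseteq[1,n]$,
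$|I|\ge n^{1/4}$, and a machine receives at least $|I|/m$ jobs of $I$, then it
receives at least $q|I|/(2m)$ jobs of each of the two kinds from $I$.

Among the last $Q_n$ indices take $m+1$ disjoint intervals of length
$\ell=\lfloor Q_n/(m+1)\rfloor$. In each, some machine receives at least
$\ell/m$ jobs, and one machine $h$ does so twice. On this machine there are at
least $(q\ell/(2m))^2$ pairs of such jobs in which a long job precedes a short
one.

Machine $h$ processes its share of the last $Q_n$ jobs consecutively, after all
of them have been released. Sorting this share by workload is feasible and
affects no other job. It saves $\sum(p_i-p_j)^+/s_h$, summed over the pairs
$i<j$ in the share. This is at least $(q\ell/(2m))^2(x_2-x_1)/s_1$.
\end{proof}

\begin{lemma}\label{lem:long}
If $\rho<1$, $S_k<\rho S$, and \eqref{eq:mom} fails, then
$\limsup_nQ_n/n^{1/(1+\gamma)}=\infty$ almost surely.
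\end{lemma}

\begin{proof}
Choose $\zeta>0$ such that
$c_0:=1-k\zeta-(1+\zeta)^2S_k\mu_r/\mu_p>0$. Let $\mathcal F_J$ be generated by
the data of the first $J$ jobs, and condition on it. Give every machine a fresh
list of independent copies of $p$. Generate the workload of each later job as
the first unused entry in the list of its machine. The list is chosen before
that entry is seen, so the input has the correct conditional law.

For a large integer $x$ put $T=(1+\zeta)\mu_rx$, and consider three independent
events:
\begin{enumerate}
\item[(a)] $r_{J+x}-r_J\le T$;
\item[(b)] for each $h\le k$, one of the first $\lfloor\zeta x\rfloor$ entries
of list $h$ exceeds $s_1T$;
\item[(c)] for each $h>k$, the first $\lceil(1+\zeta)s_hT/\mu_p\rceil$ entries
of list $h$ sum to more than $s_hT$.
\end{enumerate}
The probabilities of (a) and (c) tend to one. Put $L=s_1(1+\zeta)\mu_r$. Since
$xG(Lx)\to0$, event (b) has probability at least $c(xG(Lx))^k$.

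No job after $J$ starts before $r_J$. On the three events, the number of these
jobs started by time $r_{J+x}$ is therefore at most
$k\zeta x+(1+\zeta)S_kT/\mu_p+m=(1-c_0)x+m$. Hence for large $x$, uniformly in
$J$,
\begin{equation}\label{eq:block}
\P(Q_{J+x}\ge c_0x/2\mid\mathcal F_J)\ge c\,(xG(Lx))^k .
\end{equation}

Fix $\eta>0$. Partition the indices into consecutive blocks, using
$\lceil\eta2^{i\gamma}\rceil$ blocks of length $2^i$ for $i=1,2,\dots$ in turn.
The bounds \eqref{eq:block} have infinite sum over the blocks, because
\eqref{eq:dyadic} fails. As $Q_n$ is $\mathcal F_n$-measurable, L\'evy's
conditional Borel--Cantelli lemma shows that the event in \eqref{eq:block}
occurs for infinitely many blocks. A block of large length $x$ ends at an index
$n\le2\eta x^{1+\gamma}+2x\le3\eta x^{1+\gamma}$. Thus
\[
Q_n\ge\frac{c_0}{2}\Big(\frac{n}{3\eta}\Big)^{1/(1+\gamma)}
\]
infinitely often. Let $\eta\downarrow0$ along a sequence.
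\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) By Lemma~\ref{lem:work} and Section~\ref{sec:remark}, almost surely for all
large $n$, every work-conserving schedule of the first $n$ jobs ends before
$r_{2n}$. Integrating Lemma~\ref{lem:queue} gives
\[
\sup_\pi F_\pi\le K\sum_{j<2n}(1+A_j+B_j+D_j)\Delta_{j+1}.
\]
By Lemmas~\ref{lem:AB} and~\ref{lem:D}, this is $O(n)$ for $\gamma=1$ and
$o(n^{2/(1+\gamma)})$ for $\gamma<1$. Now apply \eqref{eq:ratio}.

(ii) For every i.i.d.\ input, almost surely
\begin{equation}\label{eq:opt}
\OPT_n\le n\Big(r_n+\sum_{j\le n}p_j/s_m\Big)=O(n^2).
\end{equation}
Since \eqref{eq:mom} fails, $p$ is not constant. The claim follows from
Lemmas~\ref{lem:swap} and~\ref{lem:long}.

(iii) Fix an integer $\ell>m(1+x_3s_1/(x_0s_m))$ and split the jobs into blocks
of $m+1+\ell$. Call a block \emph{good} if its release dates span less than
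$x_0/s_1$ and it consists, in order, of $m$ short jobs, one long job and $\ell$
short jobs. Blocks are good independently, with a fixed positive probability.

Consider a good block under FCFS. Two of its first $m+1$ jobs share a machine,
so one of its short jobs has finished when the long job starts. By then the
whole block has been released. The long job runs for time at most $x_3/s_m$.
In this closed time interval each machine starts at most $1+x_3s_1/(x_0s_m)$
short jobs, so some job of the block is still waiting afterwards. The long job
is therefore immediately followed on its machine by a short job of the block.

Exchanging these two jobs saves at least $(x_2-x_1)/s_1$ and affects no other
job. Doing so in every good block gives $\FCFS_n-\OPT_n\ge cn$ for large $n$,
almost surely. Now use \eqref{eq:opt}.
\end{proof}

\section{Critical load and overload}\label{sec:crit}

We use the following result of Kesten.

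\begin{fact}[\cite{kesten}]\label{fact:kesten}
If $X_1,X_2,\ldots\ge1$ are finite, i.i.d., and have infinite mean, then
$\limsup_nX_n/(X_1+\dots+X_{n-1})=\infty$ almost surely.
\end{fact}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

On uniform machines, LRPT is the level algorithm of Horvath, Lam and
Sethi~\cite{hls}. It ranks the alive jobs by decreasing remaining work and
gives machine $h$ to rank $h$. Tied jobs share the machines of their ranks
equally. This discipline is online and work-conserving.

\begin{lemma}\label{lem:crit}
Let the input be i.i.d.\ with $\rho=1$ and non-constant $p$, and let
$0<\eta<1$. Almost surely, for infinitely many $n$, LRPT on the first $n$ jobs
finishes at least $(1-\eta)n$ of them at time $r_n$ or later.
\end{lemma}

\begin{proof}
For $y>0$ put $V_0(y)=0$ and
\[
V_j(y)=\sum_{l\le j}\min\{y,\ \text{remaining work of job $l$ at time }r_{j+1}\}.
\]
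Then
\begin{equation}\label{eq:V}
V_j(y)\ge V_{j-1}(y)+\min\{p_j,y\}-S\Delta_{j+1}.
\end{equation}
If some job has remaining work above $y$ throughout $[r_j,r_{j+1}]$, machine $1$
serves only such jobs, and $S$ can be replaced by $S-s_1$ in \eqref{eq:V}.

It suffices to find infinitely many $n$, each with some $i\le\lceil\eta n\rceil$
and $y>0$, such that
\begin{equation}\label{eq:hold}
V_j(y)\ge my\qquad(i\le j<n).
\end{equation}
Indeed, at each time in $[r_i,r_n)$ at least $m$ alive jobs then have remaining
work at least $y/n$, since otherwise the truncated sum would be below
$(m-1)y+y$. During this interval LRPT serves no job with remaining work below
$y/n$. So none of the jobs $i,\dots,n$ finishes before $r_n$.

\paragraph{Case 1: $\E p^2<\infty$.}
Almost surely there is a sequence of disjoint index intervals $[u,n]$,
determined by the release dates, with $u\ge1$, $u/n\to0$ and
\[
r_j-r_u\le\mu_r(j-u)\qquad(u\le j\le n).
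\]
This is clear if $\Delta$ is constant. Otherwise $\mu_rj-r_j$ is a
non-degenerate random walk with mean zero. Its strict descending ladder epochs
are finite, and their i.i.d.\ gaps have infinite mean by Wald's identity. Apply
Fact~\ref{fact:kesten}, taking $u$ and $n+1$ to be consecutive ladder epochs.

Take $y=\sqrt n$. For large $n$ we have $\max_{j\le n}p_j\le y$, because
$\E p^2<\infty$. Since $S\mu_r=\mu_p$, summing \eqref{eq:V} gives
\[
V_j(y)\ge\sum_{l=u}^j(p_l-\mu_p)\qquad(u\le j<n).
\]
Condition on the release dates. Consider the event that the right side is at
least $m\sqrt n$ for all $\lceil\eta n\rceil\le j<n$. By Donsker's theorem its
probability is bounded away from zero for large $n$, as $p$ has positive
variance. These events are independent for disjoint intervals, so infinitely
many occur. This proves \eqref{eq:hold}.

\paragraph{Case 2: $\E p^2=\infty$.}
Put $H(y)=\E(p-y)^+>0$ and $\lambda=20m$. We claim that
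\begin{equation}\label{eq:div}
\E\big[p/H(p/\lambda)\big]=\infty .
\end{equation}
With $g_h=\E[p;\ p>\lambda^h]$, we have
$\E[p/H(p/\lambda);\ p>\lambda^h]\ge g_h/g_{h-1}$. If \eqref{eq:div} failed,
then $g_h/g_{h-1}\to0$. This would give $\sum_h\lambda^hg_h<\infty$ and hence
$\E p^2<\infty$.

We divide the i.i.d.\ pairs $(p_j,\Delta_{j+1})$ into consecutive trials. For a
trial that starts at index $J$, put
\[
z=p_J,\qquad y=z/\lambda,\qquad i=J+\lfloor z/(4s_1\mu_r)\rfloor,\qquad
d=r_{i+1}-r_J .
\]
The trial \emph{succeeds} if
\[
\frac{z}{5s_1}\le d\le\frac{z}{2s_1}
\quad\text{and}\quad
\sum_{l=J+1}^i\min\{p_l,y\}-Sd\ge-\frac z{10}.
\]
Given $z$, the success probability tends to one as $z\to\infty$. This follows
from the weak law of large numbers and $S\mu_r=\mu_p$, since truncation removes
an expected amount $(i-J)H(y)=o(z)$.

A failed trial ends at $n=i$. A successful trial ends at the first $n>i$ with
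\[
\sum_{l=i+1}^n\big(\min\{p_l,y\}-S\Delta_{l+1}\big)<-my .
\]
The summands have mean $-H(y)<0$, so $n$ is finite. The next trial starts at
$n+1$.

In a successful trial, job $J$ has remaining work at least $z/2>y$ up to time
$r_{i+1}$. The strengthened form of \eqref{eq:V} gives
$V_i(y)\ge-z/10+s_1d\ge z/10=2my$. By \eqref{eq:V} and the choice of $n$,
condition \eqref{eq:hold} holds for this trial.

The trials end at stopping times, so their lengths are i.i.d. Given $z$ and
success, Wald's identity shows that $n-i$ has mean at least
$my/H(y)=z/(20H(z/\lambda))$. By \eqref{eq:div}, the trial length has infinite
mean. Fact~\ref{fact:kesten} yields a sequence of trials with $J/n\to0$. Since
$p_J=o(J)$ almost surely, also $i/n\to0$. These trials eventually have $n>i$, so
they are successful, and they have $i\le\eta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
The three entries $R_n\to1$ follow from Theorem~\ref{thm:path} and
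Section~\ref{sec:remark}.

Let $\rho=1$. The proof of Theorem~\ref{thm:path}(ii) shows that FCFS has flow
time $o(n^2)$. In either model, therefore,
$\OPT_n\sim\sum_{j\le n}r_j\sim nr_n/2$. By Lemma~\ref{lem:work}, every
work-conserving schedule ends by time $r_n+o(n)$, so $\limsup R_n\le2$. By
Lemma~\ref{lem:crit}, the ratio of LRPT has upper limit at least $2(1-\eta)$ for
every rational $\eta\in(0,1)$.

Let $\rho>1$. The first $n-Q_n$ jobs have started under FCFS by time $r_n$.
Their total workload is thus at most
$Sr_n+m\max_{j\le n}p_j=(\mu_p/\rho+o(1))n$. By the strong law,
$Q_n\ge(1-1/\rho-o(1))n$. Lemma~\ref{lem:swap} and \eqref{eq:opt} give
$\liminf\FCFS_n/\OPT_n>1$.
\end{proof}

\section{Further Generalizations}\label{sec:gen}

Both settings below are also considered in~\cite{li}.

\paragraph{Weighted completion time.}
Theorem~\ref{thm:path}(i) holds for the objective $\sum_j\omega_jC_j$ whenever
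$\omega_j\ge0$ and $\frac1n\sum_{j\le n}\omega_j$ has a finite positive limit.
The weights may depend on the rest of the input. Indeed, Lemma~\ref{lem:work}
bounds the weighted flow time by $O(\sigma_n)\sum_{j\le n}\omega_j=o(n^2)$,
while
$\sum_{j\le n}\omega_jr_j\ge r_{\lfloor n/2\rfloor}\sum_{n/2<j\le n}\omega_j
=\Omega(n^2)$.

\paragraph{Multitask jobs.}
Suppose that job $j$ consists of finitely many tasks of total workload $p_j$,
with acyclic precedence constraints inside the job. Each machine runs one task
at a time, and no machine idles while a ready task waits. At a non-full time
every alive job has a running task, so (W2) holds. Property (W1) holds with
$h=0$. Lemma~\ref{lem:work}, and Lemma~\ref{lem:queue} with $k=1$, use nothing
more. Hence Theorem~\ref{thm:path}(i) remains true, and so does
Theorem~\ref{thm:rate}(i) with $k$ replaced by $1$.

\section{Conclusion}\label{sec:con}

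For i.i.d.\ inputs with finite means and non-constant workloads, we determined
the loads at which all work-conserving disciplines are almost surely
asymptotically optimal. The preemptive and non-preemptive answers differ only
at load one. Below that load, the moment condition \eqref{eq:mom} gives an
almost sure rate under Assumption~\ref{as:ind}, and for i.i.d.\ inputs with
$S_k<\rho S$ it is necessary for that rate. At the $m-1$ remaining loads we have
proved only sufficiency.

\appendix

\section{Proof of Fact~\ref{fact:kesten}}\label{app}

\begin{proof}
Write $X=X_1$, $T_n=X_1+\dots+X_n$, $T_0=0$ and $g(x)=\E\min\{X,x\}$. Suppose
that the upper limit is finite with positive probability. Then there are
$M\ge1$ and $q>0$ such that, with probability $q$, none of the events
$E_n=\{X_n>M(1+T_{n-1})\}$ occurs.

If the shifted sequence $X_{n+1},X_{n+2},\dots$ has this last property, then no
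$E_{n'}$ with $n'>n$ occurs. So $E_n$ is the last of these events to occur with
probability at least $q\P(E_n)$. Hence $\sum_n\P(E_n)\le1/q$.

By independence, $\sum_n\P(E_n)=\E U(X)$, where
$U(x)=\sum_{n\ge0}\P(T_n<x/M-1)$. For $x\ge2M$, $U(x)$ is the mean of the first
$n$ with $T_n\ge x/M-1$. At that index, the sum of the variables $\min\{X_i,x\}$
is also at least $x/M-1$. Wald's identity gives $U(x)\ge x/(2Mg(x))$. Thus
$\E[X/g(X)]<\infty$.

Both $g(x)$ and $x/g(x)$ are nondecreasing, so $X/g(X)\ge\min\{X,x\}/g(x)$ for
every $x>0$. For every $y>0$, it follows that
\[
\E[X/g(X);\ X>y]\ge\lim_{x\to\infty}\frac{g(x)-y}{g(x)}=1 .
\]
This contradicts the integrability of $X/g(X)$.
\end{proof}

\end{document}
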